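# A SHORT ANALYSIS OF THE WEIGHTED TECHNIQUE IN HEURISTIC SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Algorithm WSA of Zhang and Zhang [1] adds a weight to the subtrees that a statistical test rejects. Their main theorem says that WSA finds a goal at depth $N$ of a uniform $m$-ary tree in polynomial time when algorithm A needs $O(e^{CN})$ expansions.

A short charging argument is given here for the bound $O(N)$, with a fixed weight and a small fixed significance level. It assumes a monotone admissible evaluation, $C<\ln m$, and that the bound on A is spread evenly over the nodes whatever the tests decide. Some such assumption is unavoidable: if only the total cost of A is bounded, the theorem is false for every fixed weight. The same argument gives $O(N\ln N)$ for every nonnegative admissible heuristic, using Wald's test with weight $N$ and significance level $1/(3mN^2)$.

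## INTRODUCTION

Weighted evaluation functions go back to Pohl [4], and the exponential mean cost of A\* in uniform trees was studied in [5]. Zhang and Zhang first brought sequential tests into the search [2], and then used them to decide where to put a weight [1]. A related problem, searching a tree with faulty advice, is treated in [9].

The only proof I know of the main theorem of [1] is its authors' own. It takes $m=2$, replaces the actual search by one on a "completely weighted" tree, and counts nodes by type for each possible type of the goal. The proof below treats the actual search, for every $m$. Each expansion is charged to a node, and the charged nodes are counted by one sum.

Two cautions are needed. First, the formulas are missing from my copy of [1], and its appendix breaks off. The optimal weight, the bound $O(N)$, and the original count with its node-by-node assumption are restored from my recollection of the authors' book [3], which I could not check. The theorems below therefore cover a range of weights. Second, I do not prove the theorem from the bare hypothesis $P(A)=O(e^{CN})$, because Theorem 3 refutes that reading.

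The comparison with a solution node on OPEN comes from [6]. Counting nodes by an exponential moment is standard in sequential decoding (see [7]). As I recall it, the original count arrives at the same two factors that appear in (1) below.

## THE WEIGHTED METHOD

The search space is a uniform $m$-ary tree, with $m\ge2$ fixed, of finite or infinite height. Write $d(v)$ for the depth of $v$ and $T(v)$ for its subtree. The path from the root to the only goal is $s_0,\dots,s_N$, with $N\ge1$. The evaluation $f$ may be random. It is *admissible*, meaning that $f(s_j)\le N$ for all $j$. It is called *monotone* if it never decreases from a node to a son.

Algorithm A always expands an open node of least evaluation. WSA does the same, while testing subtrees from the top down. When the verdict on $T(a)$ is reached, $a$ becomes *settled*. The root is settled from the start. An unfavourable verdict *marks* $a$ and adds a weight $w$ to the evaluation of every node of $T(a)$. Of the settled sons of any node, at most one is unmarked.

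Extend the marking to the nodes that the run never settles, leaving at most one unmarked son at each node. The assumptions below need hold for only one such extension. Let $r(v)$ be the number of marks on the path from the root to $v$, including $v$, and put $R=r(s_N)$.

**Charge each expansion of a node $n$ to the deepest node $v$, on the path from the root to $n$, that is settled at that moment.** Then either $n=v$, or $n$ is a sample for the test of a son of $v$.

Only two properties of the tests are used, their significance level $b$ and their mean cost $Q$.

**(T1)** Given which of $s_1,\dots,s_j$ are marked, $s_{j+1}$ is marked with probability at most $b$.

**(T2)** Given that a node is charged at all, its expected number of charges is at most $Q$.

Wald's sequential probability ratio test (SPRT) has these properties with $Q=O(1+\ln(1/b))$, under the usual sampling conditions stated in the Appendix.

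## THE COMPLEXITY OF WSA

Let $P(\cdot)$ denote the expected number of expansions, counting the selection of the goal. The proofs are in the Appendix.

The node-by-node form of the hypothesis $P(A)=O(e^{CN})$ is the following.

**(U)** There are a constant $K$ and numbers $\varepsilon_v\ge0$ with $\sum_v\varepsilon_v\le KN$ such that, for every node $v$ and every $t$,
$$\Pr[\,f(v)\le t\mid\text{marks}\,]\le Ke^{Ct}m^{-\max(N,d(v))}+\varepsilon_v .$$

Summing (U) at $t=N$ over the nodes of depth at most $N$ gives $O(e^{CN})$. The original count, as I recall it, uses the case of a binary tree of height $N$ with $\varepsilon_v=N/2^{N+1}$. Condition (U) is restrictive, but the Appendix gives an example in which it holds and A always takes exponential time.

**Theorem 1:** Assume (T1), (T2) and (U), with $f$ admissible and monotone and $0<C<\ln m$. Let $w>0$, $b$ and $Q$ be constants with
$$e^{C}\bigl(1+(m-1)e^{-Cw}\bigr)\bigl(1-b+be^{Cw}\bigr)\le m. \tag{1}$$
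Then $P(\mathrm{WSA})=O(N)$. For every sufficiently small $b>0$, (1) holds at the optimal weight
$$w_0=\frac1{2C}\ln\frac{(m-1)(1-b)}{b},$$
which minimizes its left side.

If an upper bound on $N$ is known, (U), monotonicity and every assumption on $P(A)$ can be dropped.

**Theorem 2:** Assume (T1) and (T2), with $f$ admissible and $f(n)\ge d(n)$ for all $n$. If $w\ge N$ and $b\le1/(3mw^2)$, then
$$P(\mathrm{WSA})\le e^2Q\,(w+1).$$
In particular, the SPRT with $w=N$ and $b=1/(3mN^2)$ gives $P(\mathrm{WSA})=O(N\ln N)$.

The last theorem shows that Theorem 1 needs both (U) and $C<\ln m$. It also shows that, under (T1) and (T2) alone, neither $w$ nor $b$ can be a positive constant in Theorem 2.

**Theorem 3:** (a) For each $0<C\le\ln m$ there is a monotone admissible $f\ge d$ with $P(A)=\Theta(e^{CN})$ such that, for every $w\ge0$ and all tests, even infallible ones,
$$P(\mathrm{WSA})\ge e^{CN/(1+w)}/m .$$

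(b) For each $0<b<1$ there are a monotone admissible $f\ge d$ satisfying (U) with $C=\ln m$, and tests satisfying (T1) and (T2) with $Q=1$, such that for every $w\ge0$,
$$P(\mathrm{WSA})\ge\bigl(1+(m-1)b\bigr)^N/m .$$

## ALGORITHM WSA

The procedure analysed is the following. The current evaluation of $n$ is $f(n)$, plus $w$ for each mark placed so far on the path to $n$.

1. Start with $s_0$ on OPEN and its sons on ROOTS.
2. Take from OPEN a node $n$ of least current evaluation, breaking ties arbitrarily. Stop if $n$ is the goal. Otherwise add its sons to OPEN.
3. If $n\in T(a)$ for some $a$ on ROOTS, pass one observation to the test of $T(a)$.
4. If a test rejects $T(a)$, mark and settle $a$. If it accepts $T(a)$, settle $a$, and mark and settle the brothers of $a$ still on ROOTS.
5. Replace each newly settled node on ROOTS by its sons, and return to step 2.

The description in [1] uses both kinds of verdict, while its listing shows only acceptance. The analysis covers either version.

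## CONCLUSIONS

The linear bound for WSA follows from one comparison on OPEN and one sum over the tree, under the assumptions of Theorem 1. A bound on the total cost of A cannot replace (U), since a fixed weight may leave the cost exponential. When the weight and significance level are chosen from $N$, WSA with the SPRT takes $O(N\ln N)$ expected expansions for every nonnegative admissible heuristic.

## APPENDIX

**The proof of Theorem 1:**

Let $V$ be the set of charged nodes. By (T2),
$$P(\mathrm{WSA})\le Q\,E|V|. \tag{2}$$

When an expansion of $n$ is charged to $v$, the current evaluation of $n$ is $f(n)+w\,r(v)$. The first unexpanded node of the solution path was on OPEN when $n$ was chosen, with evaluation at most $N+wR$. Hence
$$f(n)+w\,r(v)\le N+wR. \tag{3}$$

For every $x\ge1$,
$$\sum_{d(v)=k}x^{-r(v)}\le\Bigl(1+\frac{m-1}{x}\Bigr)^{k},\qquad E\,x^R\le(1-b+bx)^N. \tag{4}$$
Both follow one level at a time: the first because all sons but at most one are marked, and the second by (T1).

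Now put $x=e^{Cw}$ and $g=1+(m-1)/x$, so that $1<g<m$. By (3) and monotonicity, every $v\in V$ has $f(v)\le N+w(R-r(v))$. This threshold is determined by the marks, so (U) and (4) give
$$
\begin{aligned}
E\bigl[\,|V|\bigm|\text{marks}\bigr]
&\le KN+Ke^{CN}x^R\sum_{k\ge0}g^k m^{-\max(N,k)}\\
&\le KN+K\Bigl(\frac{e^Cg}{m}\Bigr)^{N}x^R\Bigl(N+\frac m{m-g}\Bigr).
\end{aligned}
$$
By (4) and (1), the mean of $(e^Cg/m)^Nx^R$ is at most 1. Therefore
$$P(\mathrm{WSA})\le QK\Bigl(2N+\frac m{m-g}\Bigr)=O(N).$$

Finally, the left side of (1) depends on $x$ only through $bx+(m-1)(1-b)/x$. This is least at $w=w_0$, which is positive for $b<1/2$. There the left side equals
$$e^C\bigl(\sqrt{1-b}+\sqrt{(m-1)b}\,\bigr)^2,$$
which tends to $e^C<m$ as $b\to0$. ∎

**The proof of Theorem 2:**

Inequalities (2)–(4) used neither (U) nor monotonicity. Since $f(n)\ge d(n)\ge d(v)$ and $N\le w$, (3) gives
$$d(v)+w\,r(v)\le w(R+1)\qquad(v\in V).$$
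Thus $d(v)\le w(R+1)$. Also $r(v)\le R$: this is trivial for the root, and otherwise $d(v)>0$ forces $r(v)<R+1$. Taking $x=(m-1)w$ in (4),
$$|V|\le\sum_{v\in V}x^{R-r(v)}\le x^R\sum_{0\le k\le w(R+1)}(1+1/w)^k\le(w+1)\,e^{R+1}x^R .$$
By (4) again, $E(ex)^R\le\exp(Nb\,ex)\le e$, because $Nbx\le1/3$. Now apply (2). ∎

**The proof of Theorem 3:**

Suppose that, when the goal is selected, a node $u$ and all its ancestors have smaller current evaluation than the goal. Then $u$ has been expanded, since otherwise one of these nodes would be on OPEN.

(a) Put $\kappa=C/\ln m$ and $\theta=(1-\kappa)/(1+\kappa)$, so that $1-\theta=\kappa(1+\theta)$. Let
$$f(n)=d(n)+\theta\,\mathrm{dist}(n,s_N),$$
where dist is distance in the tree. As $0\le\theta<1$, this $f$ is monotone and admissible, and $f(s_N)=N$.

A node $k$ steps below $s_j$, whose path leaves the solution path at $s_j$, has $f=j+k+\theta(N-j+k)$. This is at most $N$ exactly when $k\le\kappa(N-j)$. Algorithm A expands only nodes with $f\le N$, so
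$$P(A)\le\sum_{j=0}^N m^{\kappa(N-j)}=O(e^{CN}).$$

Let $D$ be the largest integer smaller than $\kappa N/(1+w)$. In WSA, a node outside $T(s_1)$ of depth $k\le D$ carries at most $k$ weights. Its evaluation is therefore at most
$$\theta N+(1+\theta+w)k\le\theta N+(1+\theta)(1+w)k<N .$$
There are $m^D\ge e^{CN/(1+w)}/m$ such nodes, including the root, and all are expanded. The case $w=0$ gives the lower bound on $P(A)$.

(b) Let $f(n)=\max(N-1,d(n))$. Then (U) holds with $C=\ln m$, $K=m$ and $\varepsilon_v=0$. Let one son of each node be accepted as soon as that node is expanded. Along the solution path, let these choices be wrong independently with probability $b$.

The goal has evaluation $N+wR$. Every node of depth at most $\min(R,N-1)$ has evaluation at most $N-1+wR$, and so is expanded. Hence
$$P(\mathrm{WSA})\ge E\,m^{R-1}=\bigl(1+(m-1)b\bigr)^N/m .\qquad∎$$

**The SPRT satisfies (T1) and (T2):**

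Suppose each observation for $T(a)$ is drawn, independently of the past, from one of two fixed known distributions, according to whether $T(a)$ contains the goal. Suppose the log-likelihood ratio has nonzero mean and finite variance under both. The SPRT with log-likelihood thresholds $\pm z$ then errs with probability at most $e^{-z}$ and takes $O(1+z)$ observations on average [10, 11]. Choose $z=\ln(m/b)$.

Among the nodes never settled, mark exactly those off the solution path. Then $s_{j+1}$ is marked only if one of the $m$ tests at the sons of $s_j$ errs. These tests start after the marks of $s_1,\dots,s_j$ are fixed, which gives (T1).

The tests at the sons of $v$ read nothing before the first charge to $v$. Every charge to $v$, apart from the expansion of $v$ itself, feeds one of them. This gives (T2) with $Q=1+m\cdot O(1+z)$.

**An example satisfying (U):**

Take a tree of height $N$, with $0<C<\ln m$ and $L=\lfloor CN/\ln m\rfloor$. Choose $u$ uniformly among the nodes of depth $N-L$ off the solution path, and use tests whose marks are independent of $u$. Set $f=N-1$ on $T(u)$ and on the ancestors of $u$. Set $f=N$ on the rest of the solution path, and $f=N(\ln m)/C$ elsewhere.

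This $f$ is monotone and admissible. Algorithm A always expands all of $T(u)$, which has at least $e^{CN}/m$ nodes.

A given node lies in $T(u)$ with probability at most $2m^{L-N}\le2e^{CN}m^{-N}$. Put $\varepsilon_v=1$ on the solution path, and elsewhere let $\varepsilon_v$ be the probability that $v$ is a proper ancestor of $u$. Then $\sum_v\varepsilon_v\le2N+1$, and (U) holds with $K=3e^C$ for $N-1\le t<N(\ln m)/C$. For all other $t$ it is trivial.
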